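# The Threshold Frequency Governs Hallucination in Optimal Bounded-Capacity Learners of Random Facts

Claude

*Autonomous unpublished manuscript*

## Abstract

Gu, Lyu, Li and Zhang (2025) showed that a loss-minimizing learner with bounded capacity acquires random facts from a data mixture only when their frequency reaches a threshold $\lambda$. We show that the same number determines how often the learner is wrong. We consider full next-token loss on a finite data universe containing a sparse domain of exchangeable records, and learners that are optimal or sufficiently close to optimal. We prove that:

1. Records to which the model gives probability $Q$ are false at rate $e^{-Q/\lambda}$, up to an explicit error. This holds for arbitrary fact frequencies, and within every large set of records that can be selected by inspecting the model.
2. When $\lambda$ is small, the model's hallucination rate on the domain approximately equals the singleton rate in $1/\lambda$ of its own samples.
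3. For equally frequent biographies at $s$ times the threshold, the fraction of generated biographies that are real approaches the largest solution of $p=1-e^{-sp}$. The loss drops abruptly at $s=1$, yet just above the transition almost every generated biography is invented.

The upper bound in (1) needs neither sparsity nor exchangeability. The results concern information-theoretically efficient learners, and we make no claim about trained networks.

## 1 Introduction

Pre-training corpora combine web text with smaller datasets that are dense in facts. Gu et al. (2025) found that a language model may learn almost nothing from such a dataset until the mixing ratio or the model size crosses a critical value. They explained this with an *optimal bounded-capacity learner*, which minimizes loss subject to a bound on the information it stores. Capacity then has a price $\lambda$, the loss saved by one more unit of it, and a fact is worth storing when its frequency exceeds $\lambda$.

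This theory says which true statements a model learns. A user also needs the converse: *when the model produces a statement, how likely is it to be true?*

In the factual universe of Gu et al., the people are known in advance and only their attributes are random. In pre-training, the model must also learn who exists. It can then save capacity by keeping invented people alongside the real ones. This kind of saving underlies Bloom filters (Bloom, 1970), and Guo and Li (2026) used it to explain hallucination in membership testing, with prescribed error levels and equally weighted facts. We determine the outcome for the next-token objective, in which no error level is prescribed and facts have arbitrary frequencies.

Our findings concern optimal or near-optimal learners, and a domain whose true records are a small, randomly placed subset of the possible ones.

**Finding 1: An Exponential Law (Theorems 3.1 and 3.2).** In any large set of records selected by inspecting the model, the expected number of false records is close to $\sum_x e^{-Q(x)/\lambda}$, where $Q$ is the model's distribution. The fact frequencies and the rest of the mixture enter this formula only through $Q$ and $\lambda$. Given $\lambda$, the hallucination rate can therefore be computed from the model alone.

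**Finding 2: A Continuous Transition in Precision (Theorem 4.1).** Mix in $N$ biographies at ratio $r$, and let $s=r/(N\lambda)$. As $s$ crosses $1$, the loss on the biographies falls from chance level to within a constant of its minimum. The fraction of generated biographies that are real instead rises continuously from zero. It follows the equation for the giant component of a random graph. At twice the threshold, about one generated biography in five is still invented.

**Finding 3: False Records Persist at Every Scale (Theorem 5.1).** Under power-law frequencies, a model with $K$ facts above the threshold also gives probability at least a constant times $\lambda$ to order $K$ false records. This holds as long as the tail of the power law extends past the threshold.

**Theoretical Analysis.** Rate-distortion duality shows that an optimal model maximizes a Poisson-type likelihood whose "counts" are the frequencies divided by $\lambda$. We compare the model with versions of itself in which records are deleted or invented. The two comparisons bound the number of false records from opposite sides, and the bounds agree.

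**Takeaways.** For the learners and domains studied here:

1. Reliable generation needs more than crossing the acquisition threshold. Precision $1-\varepsilon$ requires a frequency about $\log(1/\varepsilon)$ times larger.
2. No probe of the weights selects true records appreciably better than the model's own likelihood.

## 2 Problem Formulation

All logarithms are natural, and $0^0=1$.

**Data Distribution.** A *data universe* consists of a finite set $\mathcal X$ of documents, finitely many distinct distributions $(\mathcal D_\theta)_{\theta\in\Theta}$ on $\mathcal X$, and a prior $\mathcal P$ with full support on $\Theta$. A document $x$ is *true* if $\mathcal D_\theta(x)>0$ and *false* otherwise. We call $\mathcal D_\theta(x)$ its *frequency*.

**Learning Algorithm.** A learner is a randomized map from $\theta\sim\mathcal P$ to a model $h$. The model includes everything that is stored, and it defines a distribution $Q_h$ on $\mathcal X$. The loss of the learner is
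$$
\bar{\mathcal L}=\mathbb E\sum_x \mathcal D_\theta(x)\log\frac1{Q_h(x)}.
$$
By the chain rule, this is the next-token loss summed over a document.

**Capacity and Threshold Frequency.** Following Gu et al., let $F(M)$ be the infimum of $\bar{\mathcal L}$ subject to $I(h;\theta)\le M$. A learner attaining it is an *optimal $M$-bounded-capacity learner*. The function $F$ is convex and non-increasing. If $M>0$ and $F(M)>F(\infty)$, it has a subgradient $-\lambda<0$ at $M$. We call $\lambda$ the *threshold frequency*.

**Definition 2.1 (Waste).** For $\lambda>0$, the *waste* of a learner is
$$
W=I(h;\theta)+\frac{\bar{\mathcal L}}{\lambda}-\inf_{\text{learners}}\Big(I(h;\theta)+\frac{\bar{\mathcal L}}{\lambda}\Big).
$$

By the subgradient inequality, every optimal $M$-bounded-capacity learner has $W=0$. A learner that reaches loss $F(M)$ with capacity $M+w$ has $W\le w$. Our theorems hold for every $\lambda>0$ and every learner with finite waste.

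**Definition 2.2 (Knowledge Domain).** A set $\Omega\subseteq\mathcal X$ of $V$ documents is an *$(n,V)$-knowledge domain* if:

1. at most $n$ of its documents are true, for every $\theta$;
2. the law of $\mathcal D_\theta$ is invariant under every permutation of $\Omega$.

We call the elements of $\Omega$ *records*.

For example, a record may be a name together with a list of attributes, as in the synthetic biographies of Allen-Zhu and Li (2024). The frequencies of the true records may be unequal, random, and dependent on the rest of the corpus. Nothing further is assumed about documents outside $\Omega$.

## 3 An Exponential Law for False Records

### 3.1 High-Level Intuition

Suppose a model stores a list of $k$ equally likely records that contains the $N$ true ones. This costs $\log\binom VN-\log\binom kN$ nats.

One more invented entry saves about $\log(1/\varphi)$ nats, where $\varphi=1-N/k$ is the false fraction of the list. The entry also takes probability $Q$ away from other documents, which costs about $Q$ in loss. The list stops growing when $\lambda\log(1/\varphi)=Q$, that is, when $\varphi=e^{-Q/\lambda}$.

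A general model need not be a list, and records of very different frequencies may be confused with each other. The same balance holds nonetheless.

### 3.2 The Law for Arbitrary Frequencies

A *probe* is any set of documents $B=B(h)$ determined by the model. It may use all the weights and unlimited computation. Independent randomness can be included in $h$ at no cost. Let $\Phi(B)$ be the number of false documents in $B$.

**Theorem 3.1 (Exponential Law).** *Let a learner have waste $W$, let $B$ be a probe, and let $\bar k=\mathbb E|B|$.*

1. *In every data universe,*
$$
\mathbb E\,\Phi(B)\le \mathbb E\sum_{x\in B}e^{-Q_h(x)/\lambda}+\sqrt{W\bar k/2}.
$$
2. *If $B$ is always contained in a fixed $(n,V)$-knowledge domain, then*
$$
\mathbb E\,\Phi(B)\ge \mathbb E\sum_{x\in B}e^{-Q_h(x)/\lambda}-3\sqrt{(W+1)\bar k}-\frac{8n}{V}\,\bar k .
$$

All error terms are $o(\bar k)$ when $W+1=o(\bar k)$ and $n=o(V)$. In that regime, about 37% of the records with model probability close to $\lambda$ are false. No probe can find a comparably large subset of them with a noticeably different false fraction.

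### 3.3 The Hallucination Rate Is a Singleton Rate

Define
$$
\mathrm{Hall}=\mathbb E\sum_{x\in\Omega\text{ false}}Q_h(x),
\qquad
\mathrm{Sing}=\mathbb E\sum_{x\in\Omega}Q_h(x)\,e^{-Q_h(x)/\lambda}.
$$
The first is the probability that a sample from the model is a false record.

For the second, draw a Poisson number of documents from the model, with mean $1/\lambda$. Then $\mathrm{Sing}$ is the expected number of records that appear exactly once, divided by the expected sample size.

**Theorem 3.2 (Singleton Identity).** *Let $\Omega$ be an $(n,V)$-knowledge domain, and suppose $\delta:=\lambda(W+1)\le1$. Then*
$$
|\mathrm{Hall}-\mathrm{Sing}|\le 8\sqrt{\delta\log(e/\delta)}+\frac{8n}{V}.
$$

Kalai and Vempala (2024) bound the hallucination rate of a calibrated model from below by the singleton rate of its *training data*, up to error terms. Theorem 3.2 is a two-sided counterpart for limited capacity. It applies with unlimited data, and it counts singletons in the model's *own output*.

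## 4 Phase Transitions in Loss and Precision within Data Mixtures

We now idealize the main experiment of Gu et al. Let $\Omega$ be a knowledge domain with exactly $N<V$ true records, each of frequency $r/N$. The remaining mass $1-r$ is arbitrary data outside $\Omega$.

Let $\bar Q_h$ be $Q_h$ conditioned on $\Omega$. We track two quantities.

- The *domain loss* $\bar{\mathcal L}_\Omega$ is the expectation of $\log(1/\bar Q_h(x))$ for a uniformly random true record $x$. Guessing gives $\log V$, and exact knowledge gives $\log N$.
- The *precision* $\mathrm{Prec}$ is the probability that a sample from $\bar Q_h$ is true.

Let $p(s)$ be the largest solution in $[0,1]$ of
$$
p=1-e^{-sp}.
$$
It is zero for $s\le1$. For $s>1$ it is the relative size of the giant component of a random graph with mean degree $s$ (Erdős and Rényi, 1960).

**Theorem 4.1 (Phase Transitions in Loss and Precision).** *In this setting, let a learner have waste $W$. Put $s=r/(N\lambda)$ and $\epsilon=(W+2\log(4N))/N$.*

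1. *If $s<1$, then $\bar{\mathcal L}_\Omega\ge\log V-\dfrac{\epsilon}{1-s}$.*
2. *If $s>1$, then $\bar{\mathcal L}_\Omega\le\log N+\dfrac{1+\epsilon}{s-1}$.*
3. *For every $s>0$,*
$$
|\mathrm{Prec}-p(s)|\le 2\sqrt\epsilon+\sqrt{\frac{\epsilon}{2s}}+\frac NV .
$$

When $\log(V/N)$ is large, parts 1 and 2 give the abrupt transition of Gu et al., now with names included in the loss. Part 3 shows that precision follows a different curve, with $p(s)\sim2(s-1)$ as $s\downarrow1$.

| $s$ | $\le 1$ | 1.1 | 1.5 | 2 | 3 | 5 |
|---|---|---|---|---|---|---|
| Invented fraction $1-p(s)$ | 100% | 82% | 42% | 20% | 6.0% | 0.7% |

Theorem 3.1 explains the equation. A list of $N/p$ records gives each one probability $rp/N=sp\lambda$, so its false fraction $1-p$ must be $e^{-sp}$.

**Key Example: Web Data with a Power-Law Loss.** Suppose the other data form an independent universe with best achievable loss $F_2$. Let $F_1$ be the corresponding function for the biographies, and let $H_b$ be binary entropy. Information about independent sources is superadditive, with equality for separate learners. As in Gu et al., this gives
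$$
F(M)=H_b(r)+\min_{0\le M_1\le M}\big[rF_1(M_1)+(1-r)F_2(M-M_1)\big],
$$
with a minimizer $M_1\le\log\binom VN$.

Suppose $M>\log\binom VN$ and $F_2(m)=C+Am^{-\alpha}$ near $M-M_1$. Varying $M$ with $M_1$ fixed shows that $\lambda=-(1-r)F_2'(M-M_1)$. Hence
$$
s=\frac{r}{1-r}\cdot\frac{(M-M_1)^{1+\alpha}}{A\alpha N}.
$$
For small $r$ and $M\gg\log\binom VN$, this reads $s\approx r/r_{\rm thres}\approx(M/M_{\rm thres})^{1+\alpha}$, where $r_{\rm thres}$ and $M_{\rm thres}$ are the critical values of Gu et al. Their critical point thus determines the whole precision curve.

## 5 False Records Under Power-Law Frequencies

For equally frequent biographies, hallucination fades quickly once $s$ is large. With a long tail, some facts are always close to the threshold.

Let the true records of an $(n,V)$-knowledge domain have a fixed multiset of frequencies $f_1,\dots,f_n$, and put
$$
K=\sum_{i=1}^n\min\{f_i/\lambda,\,1\}.
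$$
Call a true record *marginal* if its frequency lies in $[2\lambda,3\lambda]$.

**Theorem 5.1 (Persistence of False Records).** *For every $\rho\in(0,1]$ there is $c>0$ such that the following hold whenever $W+1\le cK$ and $n\le cV$.*

1. *If a probe $B\subseteq\Omega$ contains at least $\rho K$ marginal records in expectation, then it contains in expectation at least $cK$ false records with $Q_h(x)\ge c\lambda$.*
2. *In expectation, at most $10K/c$ records have $Q_h(x)\ge c\lambda$.*

Suppose $f_i=a\,i^{-(1+\alpha)}$ with $\alpha>0$. Let $\kappa=(a/\lambda)^{1/(1+\alpha)}$, so that $\lfloor\kappa\rfloor$ facts reach the threshold, and assume $\kappa\le n$. Comparison with an integral gives $\lfloor\kappa\rfloor\le K\le(1+1/\alpha)\kappa$. The number of marginal records is at least
$$
\big(2^{-1/(1+\alpha)}-3^{-1/(1+\alpha)}\big)\kappa-1 .
$$

For large $\kappa$, we may therefore take $B=\Omega$ with $\rho$ depending only on $\alpha$. Under the theorem's conditions, the expected number of false records with probability at least $c\lambda$ is a constant fraction of the expected number of all such records. The constant does not depend on the model size.

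## 6 Strategies to Reduce Hallucination

**Strategy 1: Threshold the Likelihood.** Keep only documents with $Q_h(x)\ge\lambda\log(1/\varepsilon)$. By Theorem 3.1, an optimal learner then has $\mathbb E\Phi(B)\le\varepsilon\,\mathbb E|B|$ in every data universe.

On a knowledge domain, ranking by likelihood is essentially the best selection rule. Let $B^\star$ consist of the $k$ most probable records. This set minimizes $\sum_{x\in B}e^{-Q_h(x)/\lambda}$ among sets of $k$ records. The two parts of Theorem 3.1 therefore give
$$
\mathbb E\Phi(B^\star)\le\mathbb E\Phi(B)+4\sqrt{(W+1)k}+8nk/V
$$
for every probe $B\subseteq\Omega$ of size $k$.

**Strategy 2: Subsample Past the Threshold.** Gu et al. propose subsampling a dataset so that each remaining fact is frequent enough to be learned. By Theorem 4.1, the largest learnable subsample has precision close to zero. Solving $p(s)=1-\varepsilon$ shows that precision $1-\varepsilon$ is reached, asymptotically, when
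$$
\frac rN=\lambda\cdot\frac{\log(1/\varepsilon)}{1-\varepsilon}.
$$
Here $N$ is the subsample size and $\lambda$ is the threshold of the resulting mixture. For 99% precision, each fact must be about 4.7 times as frequent as the threshold.

## 7 Discussions and Future Directions

**Models stored in bits.** The results also apply when capacity is measured by code length. Li and El Gamal (2018) prove that for any pair $(\theta,h)$ there is a seed $Z$, independent of $\theta$, such that $h$ is a function of $(\theta,Z)$ and $H(h\mid Z)\le I+\log_2(I+1)+4$. Here $I=I(h;\theta)$, in bits. Apply this to an optimal learner, encode $h$ by a prefix code, and fix the best seed. Expected code length is at least mutual information. Hence a prefix-coded model minimizing its expected length in nats plus $\bar{\mathcal L}/\lambda$ has waste $O(\log(M+2))$.

**Training-set membership.** We may take $\mathcal D_\theta$ to be the empirical distribution of a random corpus. The learner then minimizes training loss, and "false" means "absent from the corpus". Theorem 3.1 becomes a law for membership inference on exchangeable records.

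**Connection to trained networks.** The law can be tested on synthetic biographies. One would sample from a trained model, bin the samples by likelihood, and plot the logarithm of the false fraction. An efficient learner gives a line of slope $-1/\lambda$. How close real networks come to this line is open.

## References

- Z. Allen-Zhu and Y. Li. Physics of language models: Part 3.3, knowledge capacity scaling laws. arXiv:2404.05405, 2024.
- R. Blahut. Computation of channel capacity and rate-distortion functions. *IEEE Trans. Inf. Theory*, 1972.
- B. Bloom. Space/time trade-offs in hash coding with allowable errors. *Commun. ACM*, 1970.
- L. Carter, R. Floyd, J. Gill, G. Markowsky and M. Wegman. Exact and approximate membership testers. *STOC*, 1978.
- T. Cover and J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
- I. Csiszár. On an extremum problem of information theory. *Studia Sci. Math. Hungar.*, 1974.
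- P. Erdős and A. Rényi. On the evolution of random graphs. *Publ. Math. Inst. Hungar. Acad. Sci.*, 1960.
- I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 1953.
- X. Gu, K. Lyu, J. Li and J. Zhang. Data mixing can induce phase transitions in knowledge acquisition. *NeurIPS*, 2025. arXiv:2505.18091.
- A. Guo and J. Li. Hallucination is a consequence of space-optimality: A rate-distortion theorem for membership testing. *ICML*, 2026. arXiv:2602.00906.
- A. Kalai and S. Vempala. Calibrated language models must hallucinate. *STOC*, 2024.
- C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.
- A. Orlitsky, N. Santhanam, K. Viswanathan and J. Zhang. On modeling profiles instead of values. *UAI*, 2004.
- Z. Pan, S. Wang, P. Liao and J. Li. Understanding LLM behaviors via compression: Data generation, knowledge acquisition and scaling laws. arXiv:2504.09597, 2025.
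- X. Wang, S. Xu and R. Guo. The cost of compression: A rate-distortion limit on factual hallucination. arXiv:2609.12111, 2026.
- G. Xu, A. Guo, Y. Hu, X. Wu, Y. Liu and Z. Wang. Learning rules, memorizing facts: An information-theoretic view of hallucination. arXiv:2610.16233, 2026.

## A Limitations

We report no experiments. The lower bounds need exchangeability, which excludes facts that can be deduced from one another. We treat records as atomic, ignoring paraphrase templates and any requirement that names be distinct. The constant in Theorem 5.1 is very small.

Near-optimality is a real restriction. Take the setting of Section 4 with $r=1$ and $s\ge1$. Subadditivity of entropy and $H_b(o)\le o\log(e/o)$ show that every learner has
$$
I(h;\theta)\ge\log\tbinom VN-N(1+\bar{\mathcal L}-\log N),\qquad \bar{\mathcal L}\ge\log N .
$$
So the learner that stores the true set exactly has waste at most $N$, and it never hallucinates. The condition $W=o(\bar k)$ therefore cannot be weakened to $W=O(\bar k)$. Our results describe what the objective favors, and a learner with one spare nat per fact can behave differently.

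## B Related Works

**Capacity and Knowledge Acquisition.** Allen-Zhu and Li (2024) measure knowledge capacity with synthetic biographies. Our learner and its threshold frequency come from Gu et al. (2025). Pan et al. (2025) derive frequency-ordered acquisition and scaling laws from compression, and attribute hallucination to facts too rare to store. Theorem 4.1 shows that false generations persist when every fact is above the threshold.

**Hallucination from Limited Memory.** The memory saved by false positives is classical (Bloom, 1970; Carter et al., 1978). The closest work is Guo and Li (2026). For membership testing in the sparse limit, they identify the memory per fact with a KL divergence between score distributions. They also show that a log-loss-optimal tester gives some non-facts the same score as facts. Xu et al. (2026) study rule learning together with fact memorization. Wang et al. (2026) give a rate-distortion bound for recall when the identities of the stored queries are free. We treat generative loss with arbitrary frequencies inside a mixture, and determine the false fraction as a function of the model's likelihood.

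**Hallucination from Limited Data.** Kalai and Vempala (2024) connect hallucination to the missing-mass estimator of Good (1953). Their bound vanishes once every fact has been seen repeatedly. Our learner has access to the whole data distribution.

**Profile Maximum Likelihood.** For a single domain with fixed frequencies and integer values of $f_i/\lambda$, the total mass in Lemma C.1 is proportional to a Poissonized profile likelihood (Orlitsky et al., 2004). Those authors study its maximizer by perturbing the support. For equal integer counts, they find a uniform maximizer whose limiting support size obeys an equation equivalent to $p=1-e^{-sp}$. Here the exponents are real, which exposes the transition at $s=1$, and we control the posterior of every near-optimal learner.

## C Proofs of Theoretical Results

We measure probabilities in units of $\lambda$:
$$
q_x=Q_h(x)/\lambda,\qquad s_x=\mathcal D_\theta(x)/\lambda .
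$$
We write $P_h$ for the posterior of $\theta$ given $h$, and $\mathbb E_h$ for expectation under it. For a nonnegative measure $G$, let $\mathrm{KL}(P\|G)=\sum P\log(P/G)$.

### C.1 A Dual Description of Waste

The first lemma is a form of classical rate-distortion duality (Blahut, 1972; Csiszár, 1974).

**Lemma C.1.** *There is a function $u:\Theta\to(0,\infty)$ such that the measures*
$$
G_w(\theta)=u(\theta)\prod_{x\in\mathcal X}w_x^{\,s_x}e^{-w_x},\qquad w\in[0,\infty)^{\mathcal X},
$$
*have the following properties.*

1. *$\sum_\theta G_w(\theta)\le1$ for every $w$.*
2. *Every learner has $W=\mathbb E\,\omega$, where $\omega=\omega(h):=\mathrm{KL}(P_h\|G_q)\ge0$.*
3. *$u$ is invariant under every permutation of $\mathcal X$ that preserves the law of $\mathcal D_\theta$.*

*Proof.* For a distribution $Q$, put $z_Q(\theta)=\prod_xQ(x)^{s_x}$. The convex hull of the vectors $z_Q$ is compact and contains a positive vector. So $\sum_\theta\mathcal P(\theta)\log z(\theta)$ has a unique maximizer $z^\star$ on it, and $z^\star$ is positive. Define
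$$
u(\theta)=(e\lambda)^{1/\lambda}\,\mathcal P(\theta)/z^\star(\theta).
$$
Uniqueness of $z^\star$ gives part 3.

First-order optimality gives $\sum_\theta\mathcal P z_Q/z^\star\le1$ for every $Q$. Write a nonzero $w$ as $tQ/\lambda$ with $t>0$. Since $\sum_xs_x=1/\lambda$,
$$
G_w=(te^{1-t})^{1/\lambda}\,\mathcal P z_Q/z^\star .
$$
Part 1 follows from $te^{1-t}\le1$ and $G_0=0$.

Taking $t=1$, every learner satisfies
$$
\mathbb E\,\omega=I(h;\theta)+\bar{\mathcal L}/\lambda+\sum_\theta\mathcal P(\theta)\log z^\star(\theta),
$$
and $\omega\ge0$ by part 1. It remains to find a learner with $\omega=0$.

Write $z^\star=\sum_j\pi_jz_{Q_j}$ as a finite convex combination with all $\pi_j>0$. Given $\theta$, output model $j$, with distribution $Q_j$, with probability $\pi_jz_{Q_j}(\theta)/z^\star(\theta)$. The joint law is $\pi_jG_{Q_j/\lambda}(\theta)$. It has total mass one, so by part 1 each $G_{Q_j/\lambda}$ has mass one and equals the posterior. ∎

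By Jensen's inequality, for every $\xi:\Theta\to\mathbb R$,
$$
\sum_\theta G_q(\theta)e^{\xi(\theta)}\le1\quad\Longrightarrow\quad\mathbb E_h\,\xi\le\omega. \tag{1}
$$
We will obtain such functions $\xi$ by applying part 1 to random modifications $w$ of $q$ and averaging.

### C.2 Proof of the Exponential Law

**Lemma C.2 (Deleting Documents).** *Fix $h$, a set $B$, and numbers $a_x\in[0,1)$. Then*
$$
\mathbb E_h\sum_{x\in B}\log\big(1-a_x+a_xe^{q_x}\mathbf 1\{x\text{ false}\}\big)\le\omega .
$$

*Proof.* Independently for each $x\in B$, set $q_x$ to zero with probability $a_x$. Doing so multiplies $G_q(\theta)$ by $e^{q_x}\mathbf 1\{x\text{ false}\}$. Average Lemma C.1(1) over these choices and apply (1). ∎

**Lemma C.3 (Inventing Records).** *Fix $h$ and an $(n,V)$-knowledge domain with $n\le V/8$. Let $B_j$ be disjoint sets of records, of sizes $k_j$. Let $v_j\in(0,1]$ satisfy $e^{-q_x}\ge v_j$ for all $x\in B_j$. Let $m_j$ be positive integers with $\sum_j(k_j+m_j)\le3V/8$, and put*
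$$
y_j=\frac{\mathbb E_h\Phi(B_j)+m_j}{k_j+m_j}.
$$
*Then*
$$
\sum_jm_j\Big(\log\frac{v_j}{y_j}-\frac{2n}V\Big)\le\omega .
$$

**Intuitive Explanation.** We add $m_j$ records that are at least as probable as those in $B_j$. Each costs a factor $v_j$, but gives the true records of $B_j$ more possible positions. If $B_j$ had too few false records, the gain would exceed the cost.

*Proof.* Let $C_j$ be disjoint sets of records outside $\bigcup_jB_j$, of sizes $m_j$. Write $C=\bigcup_jC_j$ and $m=|C|$. Set $w_x=\log(1/v_j)$ on $C_j$ and $w_x=q_x$ elsewhere. If all of $C$ is false under $\theta$, then
$$
G_w(\theta)\ge G_q(\theta)\prod_jv_j^{m_j}. \tag{2}
$$

Consider an orbit in $\Theta$ under the permutations that preserve each $B_j\cup C_j$ and fix all other documents. Along the orbit, $u$ is constant, and so are the frequencies outside these sets. The multiset of positive frequencies inside $B_j\cup C_j$ is also constant. Let $\ell_j$ be its size. We consider only orbits with $\ell_j\le k_j$ for all $j$, since these contain every $\theta$ under which $C$ is false.

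Label the $\ell_j$ frequencies. A point of the orbit is then described by injections of the labels into the sets $B_j\cup C_j$, and every point has the same number of descriptions. On the orbit, $G_w$ is a constant times the product over $j$ of the weights $\prod_{x\in B_j\cup C_j}w_x^{s_x}$.

We claim that the average weight of an injection into $B_j\cup C_j$ is at least the average weight of an injection into $B_j$. Take a uniform injection into $B_j\cup C_j$, and move the labels that land in $C_j$ to uniformly chosen unused places in $B_j$. By symmetry, the result is a uniform injection into $B_j$. The weight has not increased, because $w$ is largest on $C_j$ and the exponents are positive. This proves the claim.

The ratio between the numbers of the two kinds of injections is
$$
\frac{(k_j+m_j)!\,(k_j-\ell_j)!}{k_j!\,(k_j+m_j-\ell_j)!}
=\prod_{a=1}^{m_j}\frac{k_j+a}{k_j-\ell_j+a}
\ge\Big(\frac{k_j+m_j}{k_j-\ell_j+m_j}\Big)^{m_j}.
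$$
When $C$ is false, $k_j-\ell_j=\Phi(B_j)$. Summing over orbits and using (2),
$$
1\ge\sum_\theta G_w(\theta)\ge\sum_{\theta:\ C\text{ false}}G_q(\theta)\prod_j\Big(\frac{v_j(k_j+m_j)}{\Phi(B_j)+m_j}\Big)^{m_j}.
$$

Now choose the sets $C_j$ uniformly at random, one record at a time. At each draw at least $5V/8$ records are available, and at most $n$ are true. So for each $\theta$, the set $C$ is false with probability at least
$$
\Big(1-\frac{8n}{5V}\Big)^m\ge e^{-2mn/V},
$$
where we used $n\le V/8$. Averaging over $C$ and applying (1) gives
$$
\sum_jm_j\Big(\mathbb E_h\log\frac{v_j(k_j+m_j)}{\Phi(B_j)+m_j}-\frac{2n}V\Big)\le\omega .
$$
Convexity of $-\log$ finishes the proof. ∎

**Proof of Theorem 3.1.** Fix $h$ and let $k=|B|$. We may assume $k\ge1$.

*Part 1.* Let $b_x=e^{-q_x}$ and $t>0$. Apply Lemma C.2 with
$$
a_x=\frac{b_x(e^t-1)}{1-b_x+b_xe^t}.
$$
The argument of the logarithm becomes $e^{t\mathbf 1\{x\text{ false}\}}/(1-b_x+b_xe^t)$. By Hoeffding's lemma,
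$$
t\,\mathbb E_h\Phi(B)\le\omega+\sum_{x\in B}\log(1-b_x+b_xe^t)\le\omega+t\sum_{x\in B}b_x+\frac{t^2k}8 .
$$
Optimizing $t$ gives $\mathbb E_h\Phi(B)\le\sum_{x\in B}e^{-q_x}+\sqrt{\omega k/2}$. Average over $h$ and use $\mathbb E\sqrt{\omega k}\le\sqrt{W\bar k}$.

*Part 2.* We show that
$$
\mathbb E_h\Phi(B)\ge\sum_{x\in B}e^{-q_x}-2\sqrt k-2\sqrt{\omega k}-\frac{8nk}V. \tag{3}
$$
If $n>V/8$ or $\omega>k$, the right side is negative. If $k>V/8$, then $\Phi(B)\ge k-n\ge k-8nk/V$, which gives (3). Assume that none of these cases holds.

Let $d=\lceil\sqrt k\,\rceil$. For $j=1,\dots,d-1$, put
$$
v_j=j/d,\qquad B_j=\{x\in B: v_j<e^{-q_x}\le v_j+1/d\},\qquad k_j=|B_j| .
$$
Records of $B$ in no $B_j$ have $e^{-q_x}\le1/d$. Hence
$$
\sum_jk_jv_j\ge\sum_{x\in B}e^{-q_x}-\sqrt k .
$$

Fix $\gamma\in(0,1]$ and let $m_j=\lfloor\gamma k_j\rfloor+1$. Then $\sum_jm_j\le\gamma k+\sqrt k\le2k$, so the size condition of Lemma C.3 holds. Define $y_j$ as there.

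Apply the lemma only to the indices with $v_j-y_j>2n/V$. For these, $\log(v_j/y_j)\ge1-y_j/v_j\ge v_j-y_j$. Since $m_j\ge\gamma k_j$, and the other indices contribute non-positive terms, we obtain
$$
\sum_{j=1}^{d-1}k_j\Big(v_j-y_j-\frac{2n}V\Big)\le\frac\omega\gamma .
$$
Also $k_jy_j\le\mathbb E_h\Phi(B_j)+m_j$. Combining these bounds,
$$
\mathbb E_h\Phi(B)\ge\sum_{x\in B}e^{-q_x}-2\sqrt k-\gamma k-\frac\omega\gamma-\frac{2nk}V .
$$
Take $\gamma=\sqrt{\omega/k}$, or let $\gamma\downarrow0$ if $\omega=0$. This proves (3).

Finally, average over $h$ by Cauchy–Schwarz and use $2(1+\sqrt W)\le3\sqrt{W+1}$. ∎

### C.3 Proof of the Singleton Identity

**Proof of Theorem 3.2.** Let $\tau=\log(e/\delta)\ge1$ and $B_t=\{x\in\Omega:q_x>t\}$. Since $\sum_xq_x=1/\lambda$, we have $|B_t|\le1/(\lambda t)$ and $\int_0^\infty|B_t|\,dt\le1/\lambda$. Split
$$
q_x=\min\{q_x,\tau\}+(q_x-\tau)_+ .
$$

The contribution of the first term to $\mathrm{Hall}-\mathrm{Sing}$ is
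$$
\lambda\int_0^\tau\mathbb E\Big[\Phi(B_t)-\sum_{x\in B_t}e^{-q_x}\Big]dt .
$$
By Theorem 3.1, its absolute value is at most
$$
3\lambda\int_0^\tau\sqrt{\frac{W+1}{\lambda t}}\,dt+\frac{8n}V=6\sqrt{\delta\tau}+\frac{8n}V .
$$

The second term contributes between $0$ and $e^{-\tau}$ to $\mathrm{Sing}$. For its contribution to $\mathrm{Hall}$, apply Lemma C.2 to $B_\tau$ with $a_x=e^{-\tau}$. Each logarithm is at least $(q_x-\tau)\mathbf 1\{x\text{ false}\}-2e^{-\tau}$. Hence
$$
0\le\lambda\,\mathbb E\sum_{x\in\Omega\text{ false}}(q_x-\tau)_+\le\lambda W+2e^{-\tau}\le2\delta .
$$
The two contributions differ by at most $2\delta\le2\sqrt{\delta\tau}$. ∎

### C.4 Proof for the Data Mixing Case

Suppose the multiset of frequencies in $\Omega$ is fixed. Then $\theta$ consists of its restriction outside $\Omega$ and a placement of these frequencies in $\Omega$. By exchangeability, every placement occurs with every restriction. By Lemma C.1(3), $u$ does not depend on the placement.

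Consequently, for a fixed $h$ and every $w$ that agrees with $q$ outside $\Omega$, the marginal of $G_w$ on placements is
$$
\Gamma\prod_{x\in\Omega}w_x^{s_x}e^{-w_x}, \tag{4}
$$
where $\Gamma$ depends on neither the placement nor $w|_\Omega$.

**Proof of Theorem 4.1.** Fix $h$, and let $T$ be the set of true records. Put $o_x=P_h(x\in T)$ and $\mu_x=o_x/N$, so that $\mu$ is a distribution on $\Omega$. Define
$$
\chi_s(o)=-\frac{H_b(o)}o-s\log o ,
$$
with $o\chi_s(o)=0$ at $o=0$.

*Step 1: comparison with a list.* We claim that for every $\bar p\in[N/V,1]$,
$$
\frac{\omega+2\log(4N)}N\ge\sum_x\mu_x\big(\chi_s(o_x)-\chi_s(\bar p)\big)+s\,\mathrm{KL}(\mu\|\bar Q_h). \tag{5}
$$

By the log-sum inequality, (4), and subadditivity of entropy,
$$
\omega\ge-\sum_xH_b(o_x)-s\sum_xo_x\log q_x+\sum_xq_x-\log\Gamma ,
$$
with sums over $\Omega$. Write $q=t\bar Q_h$ on $\Omega$. The function $t-sN\log t$ is smallest at $t=sN$, which gives
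$$
\omega\ge N\sum_x\mu_x\chi_s(o_x)+sN\,\mathrm{KL}(\mu\|\bar Q_h)+sN-sN\log s-\log\Gamma . \tag{6}
$$

To bound $\Gamma$, let $k=\lfloor N/\bar p\rfloor\in[N,V]$. Let $w$ equal $sN/k$ on $k$ records and zero on the other records. By Lemma C.1(1),
$$
-\log\Gamma\ge\log\tbinom kN+sN\log(sN/k)-sN .
$$
We use the standard bound $\log\binom kN\ge kH_b(N/k)-\frac12\log(8N)$ (Cover and Thomas, 2006, Lemma 17.5.1; it is trivial for $k=N$).

The function $y\mapsto yH_b(N/y)$ is increasing and concave on $[N,\infty)$. It vanishes at $N$ and is at most $1+\log(N+1)$ at $N+1$. So replacing $k$ by $N/\bar p$ changes it by at most $1+\log(N+1)$.

We also have $N/k\ge\bar p$ and $1+\log(N+1)+\frac12\log(8N)\le2\log(4N)$. Therefore
$$
-\log\Gamma\ge-N\chi_s(\bar p)+sN\log s-sN-2\log(4N).
$$
Substituting into (6) proves (5).

*Step 2: the loss above the threshold.* Take $\bar p=1$, so that $\chi_s(\bar p)=0$. From $H_b(o)\le o\log(e/o)$ we get $\chi_s(o)\ge(s-1)\log(1/o)-1$. Moreover,
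$$
\bar{\mathcal L}_\Omega-\log N=\mathbb E\Big[\sum_x\mu_x\log\frac1{o_x}+\mathrm{KL}(\mu\|\bar Q_h)\Big].
$$
Averaging (5) over $h$ gives $\epsilon\ge(s-1)(\bar{\mathcal L}_\Omega-\log N)-1$. This is part 2.

*Step 3: stability of the minimizer.* Let
$$
g(o)=-\frac{\log(1-o)}o=1+\frac o2+\frac{o^2}3+\cdots,
$$
so that $g'\ge1/2$ and $g(p(s))=s$ for $s>1$. Take $\bar p=\max\{p(s),N/V\}$ and $\bar s=g(\bar p)$. Then $\bar s\ge\max\{s,1\}$, and $\bar s>s$ only if $\bar p=N/V$.

Differentiation gives $\chi_{\bar s}'(o)=(g(o)-g(\bar p))/o$. This has the sign of $o-\bar p$ and absolute value at least $|o-\bar p|/2$. Hence
$$
\chi_{\bar s}(o)-\chi_{\bar s}(\bar p)\ge(o-\bar p)^2/4 .
$$
Also $\chi_s(o)=\chi_{\bar s}(o)+(\bar s-s)\log o$. When $\bar p=N/V$, we have $\sum_x\mu_x\log(o_x/\bar p)=\log V-H(\mu)$. Averaging (5) over $h$ now gives
$$
\epsilon\ge\frac14\,\mathbb E\sum_x\mu_x(o_x-\bar p)^2+(\bar s-s)\,\mathbb E\big[\log V-H(\mu)\big]+s\,\mathbb E\,\mathrm{KL}(\mu\|\bar Q_h). \tag{7}
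$$
All three terms are nonnegative.

For $s<1$, we have $\bar s-s\ge1-s$ and $\bar{\mathcal L}_\Omega\ge\mathbb EH(\mu)$. So (7) gives part 1.

Finally, $\mathrm{Prec}=\mathbb E\sum_x\bar Q_h(x)o_x$ with $o_x\in[0,1]$. By Cauchy–Schwarz, Pinsker's inequality and (7),
$$
|\mathrm{Prec}-\bar p|\le\mathbb E\sum_x\mu_x|o_x-\bar p|+\mathbb E\,\mathrm{TV}(\mu,\bar Q_h)\le2\sqrt\epsilon+\sqrt{\frac\epsilon{2s}} .
$$
Since $|\bar p-p(s)|\le N/V$, part 3 follows. ∎

### C.5 Proof for the Power-Law Case

We first show that most marginal records receive probability of order $\lambda$.

**Lemma C.4.** *In the setting of Section 5, suppose $K\ge1$ and $V\ge4n$, and fix $h$. Then:*

1. *$\sum_{x\in\Omega}\min\{q_x,1\}\le4\omega+6K$.*
2. *If $\omega\le K$ and $R>0$, the expected number of marginal records with $q_x\notin[e^{-R}/10,\,R]$ is at most $18K/R$.*

*Proof.* Halve each $q_x$, $x\in\Omega$, independently with probability $1/2$. By Lemma C.1(1) and (1),
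$$
\mathbb E_h\sum_{x\in\Omega}\log\frac{1+2^{-s_x}e^{q_x/2}}2\le\omega .
$$
If $s_x\le3$, the AM–GM inequality bounds the summand below by $q_x/4-\frac32(\log2)\min\{s_x,1\}$. If $s_x>3$, the summand is at least $-\log2$. Therefore
$$
\mathbb E_h\sum_{x\in\Omega:\,s_x\le3}q_x\le4\omega+5K . \tag{8}
$$
At most $K$ records have $s_x>3$, so part 1 follows.

Now assume $\omega\le K$. By (8), the expected number of marginal records with $q_x>R$ is at most $9K/R$.

Put $\eta=e^{-R}/10$. Call a marginal record *neglected* if $q_x<\eta$, and let $Y$ be the number of neglected records. It remains to show that $\mathbb E_hY\le9K/R$.

Label the facts $1,\dots,n$. By (4), sums of $G_q$ over placements are a constant multiple of sums of the weight $\prod_iq_{\sigma(i)}^{f_i/\lambda}$ over injections $\sigma:[n]\to\Omega$. For a set $J$ of marginal labels, let $Z_J$ be the total weight of the injections of $[n]\setminus J$ that neglect no marginal label.

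By part 1, each marginal label $i$ satisfies
$$
\sum_{x\in\Omega:\,q_x<\eta}q_x^{f_i/\lambda}\le\eta\sum_{x\in\Omega}\min\{q_x,1\}\le e^{-R}K .
$$
So the injections that neglect exactly $J$ have total weight at most $Z_J(e^{-R}K)^{|J|}$. Hence
$$
\sum_\sigma e^{RY}\prod_iq_{\sigma(i)}^{f_i/\lambda}\le\sum_JZ_JK^{|J|}. \tag{9}
$$

Let $m=2\lceil K\rceil\le\min\{4K,2n\}$. Choose a uniformly random set $C$ of $m$ records. Let $w$ equal $1$ on $C$ and $q$ elsewhere, so that $\sum_xw_x\le\sum_xq_x+m$.

Consider the injections that send exactly the labels in $J$ into $C$, and place the other labels as counted by $Z_J$. Since $|J|\le K$, the labels in $J$ can be placed in $C$ in at least $K^{|J|}$ ways, each of weight one. Any fixed injection of the other labels avoids $C$ with probability at least $(1-n/(V-m))^m\ge e^{-m}$.

Thus the expected total weight of all injections under $w$ is at least $e^{-m}\sum_JZ_JK^{|J|}$. With (9) and Lemma C.1(1), this yields
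$$
1\ge\mathbb E_C\sum_\theta G_w(\theta)\ge e^{-2m}\sum_\theta G_q(\theta)e^{RY}.
$$
By (1), $R\,\mathbb E_hY\le\omega+2m\le9K$. ∎

**Proof of Theorem 5.1.** Let $R=36/\rho$ and $c\le\min\{\rho/4,\,e^{-R}/10\}$. The hypotheses then give $K\ge1$, $V\ge4n$ and $W\le K$. Averaging Lemma C.4(1) over $h$ proves part 2.

For part 1, let $B'=\{x\in B: e^{-R}/10\le q_x\le R\}$. There are at most $K$ marginal records, and $\Pr(\omega>K)\le c$ by Markov's inequality. By Lemma C.4(2),
$$
\bar k:=\mathbb E|B'|\ge\rho K-\frac{18K}R-cK\ge\frac{\rho K}4 .
$$
Theorem 3.1(2), applied to $B'$, gives
$$
\mathbb E\Phi(B')\ge\bar k\Big(e^{-R}-6\sqrt{c/\rho}-8c\Big).
$$
For $c$ small enough in terms of $\rho$, the right side is at least $\rho e^{-R}K/8\ge cK$. Every record in $B'$ has $Q_h(x)\ge c\lambda$, which completes the proof. ∎
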